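# A Hamming Bound for Subsets of the Boolean n-Cube with Bounded Vapnik–Chervonenkis Dimension

Claude

*Autonomous unpublished manuscript*

A binary code of length $n$ and Vapnik–Chervonenkis dimension $d$ has at most $\Phi=\sum_{i\le d}\binom ni$ words. We prove that if it corrects $t\le d$ errors, then it has at most $\Phi\cdot(C(t/d)\ln(2d/t))^t$ words, for an absolute constant $C$. Haussler's packing theorem saves at most a factor $e^t$ over $\Phi$. As $d/t\to\infty$, the new saving is $(d/t)^{(1-o(1))t}$, and this exponent is best possible. For intersection-closed classes we determine the largest packing numbers to within an absolute constant factor, for all $d\ge2$ and $t\ge1$ when $n$ is large.

## 1. STATEMENT OF RESULTS

We identify vectors in $\{0,1\}^n$ with subsets of $[n]=\{1,\dots,n\}$ and write $u\oplus v$ for the symmetric difference. A class $V\subseteq\{0,1\}^n$ *shatters* $B\subseteq[n]$ if every subset of $B$ has the form $v\cap B$ with $v\in V$. Its *Vapnik–Chervonenkis (VC) dimension* is the largest size of a shattered set. The basic estimate is the following [Sau72, She72, VC71].

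**LEMMA 1 (Sauer/Shelah/VC).** *A class of VC dimension at most $d$ has at most $\Phi=\sum_{i=0}^d\binom ni$ members.*

The *packing number* $\mathcal M(k/n,V)$ is the largest size of a subset of $V$ whose distinct members satisfy $|u\oplus v|\ge k$. For $k=2t+1$, such a subset is a $t$-error-correcting code. Haussler [Hau95] proved that VC dimension $d$ implies

$$\mathcal M(k/n,V)\le e(d+1)\left(\frac{2e(n+1)}{k+2d+2}\right)^d. \tag{1}$$

His argument has since been adapted to shallow set systems and to general measures (see, e.g., [DEG16, KZ20]).

How much smaller than $\Phi$ must a $t$-error-correcting code be? When $t$ is much larger than $d$, (1) gives the correct saving $(t/d)^{(1-o(1))d}$. For $t\le d$ it says much less. With $k=2t+1$, its right side is never below $e^{-t}(en/d)^d\ge e^{-t}\Phi$, and for fixed $t$ and large $d$ it is weaker than Lemma 1.

Hu, Weinberger, and Shayevitz [HWS18] studied the case in which $d$ and $t$ are proportional to $n$. They improved on (1) in part of this range by combining shortening with the linear programming bound. For fixed $d/n<1/2$, their saving is still only $e^{O(t)}$. They proposed looking for an argument that adds part of a Hamming ball around each codeword and then applies Lemma 1, the obstacle being to control the VC dimension. Our main result comes from an argument of this kind.

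**THEOREM 1.** *There is an absolute constant $C$ such that, for integers $1\le t\le d\le n$ and every $V\subseteq\{0,1\}^n$ of VC dimension at most $d$,*

$$\mathcal M\!\left(\frac{2t+1}{n},V\right)\le\left(\frac{Ct\ln(2d/t)}{d}\right)^{t}\sum_{i=0}^d\binom ni .$$

The proof gives $C=3\cdot10^9$, which we have not tried to reduce. Even for minimum distance three, the theorem improves Lemma 1 by a factor of order $d/\ln d$.

In the other direction, Rödl's partial Steiner systems [Röd85] give codes of VC dimension at most $d$ and distance at least $2t+2$ with $(1-o(1))\binom nd/\binom{d+t+1}{d}$ words. We improve this by a factor of order $d$. A class is *intersection-closed* if it contains $u\cap v$ whenever it contains $u$ and $v$.

**THEOREM 2.** *Fix $d\ge2$ and $t\ge1$. As $n\to\infty$, there are intersection-closed classes $V\subseteq\{0,1\}^n$ of VC dimension at most $d$ with*

$$\mathcal M\!\left(\frac{2t+2}{n},V\right)\ge(1-o(1))\,\frac{d+1}{6.239}\cdot\frac{\binom nd}{\binom{d+t+1}{d}}.$$

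For $t\le d$ we have $\binom{d+t+1}{d}\le(d+1)\binom{d+t}{t}\le(d+1)(2ed/t)^t$. So for large $n$, the maximum size $A$ of a $t$-error-correcting code of VC dimension at most $d$ satisfies

$$\frac17\left(\frac{t}{2ed}\right)^t\le\frac A\Phi\le\left(\frac{Ct\ln(2d/t)}{d}\right)^t .$$

In particular, $\ln(\Phi/A)=(1+o(1))\,t\ln(d/t)$ as $d/t\to\infty$.

Among intersection-closed classes, Theorem 2 is optimal up to the factor $6.239$, whatever the relative sizes of $d$ and $t$.

**THEOREM 3.** *If $V$ is intersection-closed and has VC dimension at most $d$, then for every integer $t\ge0$,*

$$\mathcal M\!\left(\frac{2t+1}{n},V\right)\le\sum_{j=0}^d\binom{d+1}{j}\frac{\binom nj}{\binom{d+t+1}{j}}.$$

We do not know whether the logarithm in Theorem 1 can be removed. Nor does Theorem 1 improve (1) when $t$ is comparable to $d$ or larger. Section 3 gives consequences for the rates of codes and for the constants in (1).

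## 2. PROOFS OF THE RESULTS

Throughout, $V$ is nonempty and has VC dimension at most $d$. Let $\mathcal D$ be the family of subsets of $[n]$ of size at most $d$, so that $|\mathcal D|=\Phi$. *Erasing* a set $F$ of indices produces the class $V-F=\{v\setminus F:v\in V\}$. An *$F$-cell* is a class of the equivalence relation $v\setminus F=v'\setminus F$ on $V$.

The proof of Theorem 1 uses two random erasures. If $|V|$ is close to $\Phi$, then after a small erasure most members have neighbors of total weight nearly $2d$ (Lemma 3). Walks in this graph supply partial Hamming balls. A second, larger erasure hides the differences inside these balls, so that Lemma 1 is applied only to a projection of $V$ itself. The second erasure rules out only slightly more than $d$ directions at each step of a walk (Lemmas 4 and 5). This leaves a positive fraction of the weight available.

We start with the first erasure. Let $x_1,\dots,x_m$ be indices, not necessarily distinct, and put $I_i=\{x_1,\dots,x_i\}$ and $I=I_m$. For $u\subseteq[n]$, let

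$$w_i(u)=|\{v\in V:v\setminus I_i=u\setminus I_i\}|.$$

If $x_i\notin I_{i-1}$, then $x_i$ divides each $I_i$-cell into two parts, one of which may be empty. The members of the smaller part are *in the minority at step $i$*. In a tie, we take the part whose members contain $x_i$. If $x_i\in I_{i-1}$, no member is in the minority. Let $b(v)$ be the number of steps at which $v$ is in the minority.

The next lemma follows Pajor's inductive proof of Lemma 1 [Paj85], with each new index assigned to the minority.

**LEMMA 2.** *There is an injection $B:V\to\mathcal D$ with $|B(v)\cap I|\le b(v)$ for all $v\in V$.*

*Proof.* Extend the sequence so that it contains every index. We construct maps $B_i:V\to2^{I_i}$ such that, for each $I_i$-cell $K$, the map $B_i$ is injective on $K$ and its values on $K$ are shattered by $K$. Start with $B_0(v)=\emptyset$.

Suppose that $v$ is in the minority at step $i$, and that $B_{i-1}(v)=B_{i-1}(v')$ for some $v'$ in the other part of its $I_i$-cell. Then put $B_i(v)=B_{i-1}(v)\cup\{x_i\}$. Both parts shatter $B_{i-1}(v)$, so their union shatters $B_i(v)$. In every other case put $B_i(v)=B_{i-1}(v)$. This removes all coincidences between the two parts and creates no new ones.

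At the end, $V$ is a single cell, so the last map is an injection into $\mathcal D$. An index of $I$ enters $B(v)$ only at a step $i\le m$ at which $v$ is in the minority. ∎

For $x\notin I$, define a symmetric matrix on $V$ by

$$P_x(v,v')=\frac1m\sum_{i=1}^m\frac{\mathbf 1\big[v'\setminus I_{i-1}=(v\oplus\{x\})\setminus I_{i-1}\big]}{\max\{w_{i-1}(v),w_{i-1}(v')\}}.$$

In each term, two adjacent cells are joined by a total weight equal to the smaller of their sizes. This is the edge weight used in [Hau95, Lemma 3]. Put

$$q_i(v,x)=\min\left\{1,\frac{w_{i-1}(v\oplus\{x\})}{w_{i-1}(v)}\right\}\quad\text{for }x\notin I_{i-1},$$

and $q_i(v,x)=0$ for $x\in I_{i-1}$. Row $v$ of $P_x$ has sum $\frac1m\sum_iq_i(v,x)\le1$. The *degree* of $v$ is

$$D(v)=\sum_{x\notin I}\sum_{v'\in V}P_x(v,v')=\frac1m\sum_{x\notin I}\sum_{i=1}^mq_i(v,x).$$

Call $v$ *rich* if $D(v)\ge1.6d$.

**LEMMA 3.** *Suppose that $n\ge2d$ and that $L=md/n$ satisfies $1\le L\le d/100$. If $x_1,\dots,x_m$ are independent and uniform in $[n]$, then the expected number of members of $V$ that are not rich is at most $6\Phi e^{-L/10^4}$.*

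*Proof.* Put $p=e^{-L/10^4}$. We use a standard martingale estimate. Let $\xi_1,\dots,\xi_m\in[0,1]$ be adapted to a filtration, and let $\mu$ be the sum of their successive conditional means. Then each of the inequalities

$$\sum_i\xi_i\le1.01\mu+0.01L,\qquad \sum_i\xi_i\ge0.99\mu-0.01L \tag{2}$$

fails with probability at most $p$. Indeed, for $\theta=\pm0.01$, convexity gives $e^{\theta\xi_i}\le1+(\theta+\theta^2)\xi_i$. Thus $\mathbf E\exp(\theta\sum_i\xi_i-(\theta+\theta^2)\mu)\le1$, and Markov's inequality applies.

*Step 1: most members are often in the minority.* By Lemma 2, the number of $v$ with $b(v)<0.95L$ is at most the number of $B\in\mathcal D$ with $|B\cap I|<0.95L$.

For $1\le i\le0.99d$ we have $\binom n{i-1}/\binom ni\le0.99/1.01<e^{-0.02}$. Let $j=\lfloor d/100\rfloor\ge d/200$. Then $\binom ni\le e^{-0.02j}\binom n{i+j}$ for $i<0.98d$. So at most $e^{-d/10^4}\Phi\le p\Phi$ members of $\mathcal D$ have size below $0.98d$.

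For a fixed $B$ of size at least $0.98d$, take $\xi_i=\mathbf 1[x_i\in B\setminus I_{i-1}]$, so that $\sum_i\xi_i=|B\cap I|$. If this sum is below $0.95L$, then $\mu\ge m(0.98d-L)/n\ge0.97L$, and the second inequality in (2) fails. Hence the expected number of $v$ with $b(v)<0.95L$ is at most $2p\Phi$.

*Step 2: the majority contributes as much as the minority.* From now on let $v$ be uniform in $V$ and independent of the indices. Put

$$N=\sum_{i=1}^mq_i(v,x_i).$$

Condition on the indices, and reveal the cells $K_m\supseteq\dots\supseteq K_0=\{v\}$ in this order, where $K_i$ is the $I_i$-cell of $v$. Let $r_i\le1/2$ be the fraction of $K_i$ that is in the minority at step $i$, and let $R=\sum_ir_i$.

Given $K_i$, the vector $v$ is in the minority with probability $r_i$, and $q_i(v,x_i)$ has mean

$$r_i+(1-r_i)\frac{r_i}{1-r_i}=2r_i .$$

By (2), except with probability $2p$,

$$b(v)\le1.01R+0.01L\quad\text{and}\quad N\ge1.98R-0.01L.$$

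Together with $b(v)\ge0.95L$, these inequalities give $N\ge1.83L$.

*Step 3: passing to the indices outside $I$.* Now condition on $v$ and reveal $x_1,\dots,x_m$ in order. Put

$$Q=\frac1n\sum_{i=1}^m\sum_{x\in[n]}q_i(v,x),\qquad Y=\sum_{j=1}^m\Big(\frac1m\sum_{i\le j}q_i(v,x_j)\Big).$$

The function $q_i(v,\cdot)$ is determined by $x_1,\dots,x_{i-1}$. So the conditional means of the $m$ terms of $N$ add up to $Q$. The $m$ terms of $Y$ lie in $[0,1]$, and each has conditional mean at most $Q/m$. By (2), except with probability $2p$, both $N$ and $Y$ are at most $1.01Q+0.01L$. If also $N\ge1.83L$, it follows that $Q\ge1.8L$ and $Y\le2Q$.

Since $q_i(v,x_j)=0$ for $i>j$, we have $\frac1m\sum_{x\in I}\sum_iq_i(v,x)\le Y$. Therefore

$$D(v)\ge\frac nmQ-Y\ge\Big(\frac dL-2\Big)Q\ge0.98\cdot1.8\,d>1.6d.$$

The expected number of exceptions in the three steps is at most $2p\Phi+4p|V|\le6p\Phi$. ∎

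We turn to the second erasure. Fix $S\subseteq[n]$ and $0<\gamma\le1/100$. Let $F\subseteq S$ contain each index of $S$ independently with probability $\gamma$, and put

$$g=\frac1\Phi\sum_{B\in\mathcal D}(1-\gamma)^{|B|}\ \ge\ (1-\gamma)^d\ \ge\ e^{-1.01\gamma d}. \tag{3}$$

The next lemma chooses a fractional representative of each cell in such a way that every vector is represented equally often. The use of shifting here is close to its use for the density bounds in [Hau95, RBR09].

**LEMMA 4.** *If $U\subseteq2^S$ has VC dimension at most $d$, then there are functions $f_c:2^S\to[0,1]$, for $c\in U$, such that $\mathbf Ef_c(F)=g$ for every $c$ and*

$$\sum_{c\in U:\ c\setminus F=\tau}f_c(F)\le1\qquad\text{for all }F,\tau\subseteq S. \tag{4}$$

*Proof.* Let $U'\subseteq U$. By the shifting theorem of Alon and Frankl [Alo83, Fra83], there is a downward closed $W\subseteq2^S$ with $|W|=|U'|$ and $|W-F|\le|U'-F|$ for every $F$. In particular, $W\subseteq\mathcal D$.

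Let $a_i$ be the fraction of the $i$-subsets of $[n]$ that belong to $W$. Both $a_i$ and $(1-\gamma)^i$ are nonincreasing in $i$. Chebyshev's sum inequality, with weights $\binom ni/\Phi$, gives

$$\mathbf E|U'-F|\ge\mathbf E|W-F|=\sum_{i=0}^d\binom nia_i(1-\gamma)^i\ge g|U'|.$$

Form a bipartite graph in which each $c\in U$ has demand $g$ and each pair $(F_0,\tau)$ has supply $\Pr(F=F_0)$. Join $c$ to $(F_0,\tau)$ when $c\setminus F_0=\tau$. The neighbors of $U'$ have total supply $\mathbf E|U'-F|\ge g|U'|$, so by the max-flow min-cut theorem all demands can be met. Let $f_c(F_0)$ be the fraction of the supply at $(F_0,c\setminus F_0)$ that is sent to $c$. ∎

Our last lemma is a change-of-measure estimate of a standard kind.

**LEMMA 5.** *Let $f:2^S\to[0,1]$, and put $h(X)=\mathbf Ef(F\cup X)$ for $X\subseteq S$. If $h(X)\ge e^{-1.06\gamma d}$, then at most $1.15d$ indices $x\in S$ satisfy $h(X\cup\{x\})<h(X)/100$.*

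*Proof.* Let $H$ be the set of these indices. Reweight the law of $F$ by the density $f(F\cup X)/h(X)$, which is at most $e^{1.06\gamma d}$, and write $\mathbf E'$ for the new expectation. An index $x$ now belongs to $F$ with probability $\gamma h(X\cup\{x\})/h(X)$, so $\mathbf E'|F\cap H|\le\gamma|H|/100$. By Jensen's inequality,

$$100^{-\gamma|H|/100}\le\mathbf E'\,100^{-|F\cap H|}\le e^{1.06\gamma d}(1-0.99\gamma)^{|H|}.$$

Taking logarithms gives $(0.99-0.01\ln100)|H|\le1.06d$, and hence $|H|\le1.15d$. ∎

*Proof of Theorem 1.* We may assume that $V$ itself has minimum distance at least $2t+1$. Write $M=|V|$, $\Lambda=\ln(2d/t)$, and $C=3\cdot10^9$.

If $Ct\Lambda\ge d$, Lemma 1 suffices. If $n<2d$, then $\Phi\ge2^{n-1}$, and the ordinary Hamming bound gives $M\le2^n/\binom nt\le2\Phi(t/d)^t$. We are also done if $M<\Phi(t/d)^t$. So assume that

$$Ct\Lambda<d,\qquad n\ge2d,\qquad M\ge\Phi(t/d)^t.$$

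Set $m=\lceil10^5t\Lambda n/d\rceil$, $L=md/n$, and $\gamma=t/L$. Then

$$10^5t\Lambda\le L\le2\cdot10^5t\Lambda\le d/100,\qquad\gamma\le1/100,\qquad\gamma d\ge100t.$$

*Choosing the first erasure.* Draw $x_1,\dots,x_m$ as in Lemma 3. The expected fraction of $V$ that is not rich is at most

$$6(d/t)^te^{-10t\Lambda}\le6\cdot2^{-10t}\le4^{-t}/3.$$

Let $Z=\sum_{B\in\mathcal D}(1-\gamma)^{|B\setminus I|}$. For each $B\in\mathcal D$,

$$\mathbf E(1-\gamma)^{-|B\cap I|}\le\Big(1+\frac dn\cdot\frac{\gamma}{1-\gamma}\Big)^m\le e^{2\gamma L}=e^{2t},$$

so $\mathbf EZ\le e^{2t}g\Phi$. By two applications of Markov's inequality, we can fix the indices so that at most $4^{-t}M$ members of $V$ are not rich and

$$Z\le3e^{2t}g\Phi. \tag{5}$$

Apply Lemma 4 with $S=[n]\setminus I$ and $U=V-I$. Write $h_c(X)=\mathbf Ef_c(F\cup X)$, so that $h_c(\emptyset)=g$.

*A walk of length $t$.* Choose $v_0\in V$ with probability proportional to $D(v_0)$. Given $v_{i-1}$, choose $(y_i,v_i)\in S\times V$ with probability $P_{y_i}(v_{i-1},v_i)/D(v_{i-1})$. The matrices $P_x$ are symmetric, so every $v_i$ has the same law as $v_0$. Rich members have larger degrees than the others, so $v_i$ fails to be rich with probability at most $4^{-t}$.

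Put $c=v_0\setminus I$ and $X_i=\{y_1,\dots,y_i\}$. Say that step $i$ *succeeds* if

$$v_{i-1}\text{ is rich},\qquad y_i\notin X_{i-1},\qquad h_c(X_i)\ge h_c(X_{i-1})/100.$$

Suppose that $i\le t$, that the first $i-1$ steps succeed, and that $v_{i-1}$ is rich. By (3) and $\gamma d\ge100t$,

$$h_c(X_{i-1})\ge100^{-t}g\ge e^{-1.06\gamma d}.$$

Lemma 5 shows that at most $1.15d+t\le1.2d$ values of $y_i$ make step $i$ fail. Each has conditional probability at most $1/(1.6d)$. So step $i$ succeeds with conditional probability at least $1/4$.

Let $s_i$ be the probability that the first $i$ steps succeed. Then $s_0=1$ and $s_i\ge(s_{i-1}-4^{-t})/4$, which gives $s_t\ge\frac23\,4^{-t}$.

Let $\mathcal P$ be the set of pairs $(v_t,X_t)$ that arise from successful walks. We have $\sum_vD(v)\ge\frac34M\cdot1.6d\ge Md$, so a given successful walk has probability at most

$$\frac1{Md^t}\prod_{i=1}^tP_{y_i}(v_{i-1},v_i).$$

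The column sums of each $P_x$ are at most $1$. Hence, for fixed $v_t$ and $y_1,\dots,y_t$, the product sums to at most $1$ over $v_0,\dots,v_{t-1}$. Each pair in $\mathcal P$ therefore accounts for probability at most $t!/(Md^t)$, and

$$|\mathcal P|\ge\frac23\cdot\frac{M(d/4)^t}{t!}. \tag{6}$$

For $(v,X)\in\mathcal P$, the starting point $c$ can be recovered as $c(v,X)=(v\setminus I)\oplus X$. It satisfies $h_{c(v,X)}(X)\ge100^{-t}g$.

*Counting after the second erasure.* We claim that for every $F\subseteq S$,

$$\sum_{(v,X)\in\mathcal P:\ X\subseteq F}f_{c(v,X)}(F)\le|V-F|. \tag{7}$$

Fix $\tau\in V-F$ and consider the terms with $v\setminus F=\tau$. Each has $c(v,X)\setminus F=\tau\setminus I$. Suppose that two of them have $c(v,X)=c(v',X')$. Since $I$ is disjoint from $F$, the vectors $v$ and $v'$ agree on $I$. Therefore $v\oplus v'=X\oplus X'$, a set of size at most $2t$. The minimum distance forces $v=v'$, and then $X=X'$.

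The terms belonging to $\tau$ thus involve distinct members of $U$, and by (4) their sum is at most $1$. This proves (7).

Now average over $F$. By Lemma 1, $|V-F|$ is at most the number of $B\in\mathcal D$ disjoint from $F$, and this number has mean $Z$. On the left, $\mathbf E\big(\mathbf 1[X\subseteq F]f_c(F)\big)=\gamma^th_c(X)$. With (5), we obtain

$$|\mathcal P|\,(\gamma/100)^tg\le3e^{2t}g\Phi.$$

Using (6), $t!\le t^t$, and $t/\gamma=L$, we conclude that

$$M\le\frac92\,\Phi\left(\frac{400e^2L}{d}\right)^t\le\Phi\left(\frac{Ct\Lambda}{d}\right)^t.\qquad∎$$

*Proof of Theorem 2.* Put $s=d+t+1$. We use two published results.

(a) There is a family $H$ of $d$-subsets of $[s]$, with $|H|\le\frac{6.239}{d+1}\binom sd$, such that every $(d+1)$-subset of $[s]$ contains a member of $H$ (Pikhurko [Pik25, Theorem 1.1]).

(b) For any fixed nonempty family $H$ of $d$-subsets of $[s]$, there are $(1-o(1))\binom nd/|H|$ sets $T_i\subseteq[n]$ of size $s$, each carrying a copy $H_i$ of $H$, such that no member of $H_i$ is contained in $T_j$ for $j\ne i$ (Frankl and Füredi [FF87]).

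Apply (b) to the family from (a). For $j\ne i$, the set $T_i\cap T_j$ contains no member of $H_i$, so it has at most $d$ elements. Hence $|T_i\oplus T_j|\ge2t+2$.

Let $V$ consist of all intersections of one or more of the $T_i$. Suppose that $V$ shatters a set $B$ of size $d+1$. Then $B$ lies in some $T_i$, so it contains some $Y\in H_i$. The only member of $V$ containing $Y$ is $T_i$, which contains all of $B$. Thus no member of $V$ meets $B$ exactly in $Y$, a contradiction. So $V$ has VC dimension at most $d$, and the $T_i$ form the required packing. ∎

The last proof adapts the polynomial method used for line percolation [BBLN18]. It also uses the fact that minimal generating sets in an intersection-closed class are shattered [HSW90].

*Proof of Theorem 3.* Let $W\subseteq V$ have minimum distance at least $2t+1$. Let $R_j$ be the space of real homogeneous polynomials of degree $j$ in $z_0,\dots,z_t$, so that $\dim R_j=\binom{j+t}{t}$. For $x\in[n]$, put $\ell_x=\sum_{i=0}^tx^iz_i$. Any $t+1$ of these forms span $R_1$, by the Vandermonde determinant. For $|B|\le d+1$, put

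$$J_B=\Big(\prod_{x\in B}\ell_x\Big)R_{d+1-|B|}\subseteq R_{d+1}.$$

Say that $B\in\mathcal D$ *identifies* $v\in W$ if $B\subseteq v$ and no other $u\in W$ with $|u|\le|v|$ contains $B$. A set identifies at most one member of $W$.

Fix $v\in W$, and let $J$ be the sum of the spaces $J_B$ over the sets $B$ that identify $v$. For $B\subseteq v$, let $\overline B$ be the smallest member of $V$ containing $B$. We show, by downward induction on $|\overline B|$, that $J_B\subseteq J$ for every $B\subseteq v$ with $|B|\le d$.

This is clear if $B$ identifies $v$. Otherwise $B\subseteq u$ for some $u\in W\setminus\{v\}$ with $|u|\le|v|$. Then $|v\setminus u|\ge t+1$, and so

$$J_B=\sum_{x\in v\setminus u}J_{B\cup\{x\}}.$$

For each such $x$, choose a minimal $B'\subseteq B\cup\{x\}$ with $\overline{B'}=\overline{B\cup\{x\}}$. By minimality, $\overline Y\cap B'=Y$ for every $Y\subseteq B'$. Hence $B'$ is shattered and $|B'|\le d$. Also $\overline B\subseteq u$ and $x\notin u$, so $\overline{B'}$ strictly contains $\overline B$. The induction hypothesis gives $J_{B\cup\{x\}}\subseteq J_{B'}\subseteq J$, which completes the induction.

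Taking $B=\emptyset$ shows that $J=R_{d+1}$. Comparing dimensions,

$$\binom{d+t+1}{t}\le\sum_{B\text{ identifies }v}\binom{d+t+1-|B|}{t}.$$

Sum over $v\in W$, and use $\binom{d+t+1-j}{t}\big/\binom{d+t+1}{t}=\binom{d+1}{j}\big/\binom{d+t+1}{j}$. ∎

## 3. REMARKS

### 3.1. *Rates of Codes with Bounded VC Dimension*

As in [HWS18], consider the supremum $R(a,\delta)$ of the asymptotic rates of binary codes with VC dimension at most $an$ and minimum distance at least $\delta n$. Let $H_2$ denote binary entropy. Lemma 1 gives $R(a,\delta)\le H_2(a)$ for $a\le1/2$.

**COROLLARY 1.** *For $0<a\le1/2$ and $0<\delta<2a$,*

$$R(a,\delta)\le H_2(a)-\frac\delta2\log_2\frac{2a}{C\delta\ln(4a/\delta)}.$$

*Proof.* Apply Theorem 1 with $d=\lfloor an\rfloor$ and $t=\lfloor(\delta n-1)/2\rfloor$, and let $n\to\infty$. ∎

Fix $a<1/2$ and let $\delta\to0$. The upper bounds in [HWS18, Lemma 3 and Theorem 1] fall below $H_2(a)$ by only $O(\delta)$, so Corollary 1 improves both for all small $\delta$. Together with the constant-weight construction in [HWS18, Theorem 2], it gives

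$$\Big(\frac12-o(1)\Big)\,\delta\log_2\frac1\delta\le H_2(a)-R(a,\delta)\le(1+o(1))\,\delta\log_2\frac1\delta .$$

This determines the order of the loss in rate. The remaining factor of two is the same as the one between the Hamming and Gilbert–Varshamov bounds for unrestricted codes.

### 3.2. *The Constants for Large Distances*

With $\varepsilon=k/n$, inequality (1) implies $\mathcal M(\varepsilon,V)\le e(d+1)(2e/\varepsilon)^d$, and Haussler asked for the best constant in place of $2e$. His lower bound $1/(2e)$ was raised to $1$ in [GKM12], and partial Steiner systems give $2$. Theorems 2 and 3 answer the question for intersection-closed classes, and they also determine the order of the factor in front.

**COROLLARY 2.** *Every intersection-closed class $V$ of VC dimension at most $d$ satisfies*

$$\mathcal M(\varepsilon,V)\le(d+1)(1+2/\varepsilon)^d .$$

*For every $d\ge2$, there are such classes, with arbitrarily small $\varepsilon$, for which $\mathcal M(\varepsilon,V)\ge\frac17(d+1)(2/\varepsilon)^d$.*

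*Proof.* In Theorem 3 take $t=\lfloor(k-1)/2\rfloor$. For $j\le d$ we have $\binom nj/\binom{d+t+1}{j}\le(n/(t+2))^j\le(2/\varepsilon)^j$ and $\binom{d+1}{j}\le(d+1)\binom dj$. The binomial theorem gives the first claim. For the second, apply Theorem 2 with $\varepsilon=(2t+2)/n$, choosing first $t$ and then $n$ sufficiently large. ∎

We have not determined whether the constant $2$ is valid for all classes. If it is, Corollary 2 shows that the factor in front must be at least of order $d$.
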